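# Bayesian Revenue without Bayesian Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract**

An optimal Bayesian mechanism relies on every agent knowing the distribution of her rivals' types and expecting them to be truthful. Dominant-strategy mechanisms rely on neither, but with multidimensional types they can earn much less. I show that this trade-off disappears when agents have independent private values and can be excluded. A finite mechanism earns arbitrarily close to the Bayesian optimum whenever the agents avoid strictly dominated responses. Their beliefs may be arbitrary, and their play need not be an equilibrium.

The mechanism can be estimated from a public dataset. With independent item values, the required sample size is polynomial in the number of agents, the number of items, and the inverse accuracy. With finitely many types, the loss from $n$ observations is of order $n^{-1/2}$, and this exponent is optimal. If agents also satisfy a statistical regret bound, the allocation converges along with the revenue. The guarantee covers agents who are mistaken about their rivals. I show that it cannot be extended to agents who are informed about them.

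## 1 Introduction

Bayesian mechanism design asks a lot of beliefs. The case for bidding truthfully in an optimal multi-item auction presumes that a bidder knows how her rivals' values are distributed and trusts them to be truthful. A seller with historical data can estimate that distribution for himself, but he cannot make the bidders agree with him.

There are three responses to this problem. The first is to insist on dominant strategies. This is free for a single good with independent values (Myerson 1981), but not for several goods (Yao 2017). The second is to learn a Bayesian mechanism from samples (Gonczarowski and Weinberg 2021). This relaxes what the seller knows but keeps the assumptions on the bidders. The third, due to Camara (2021), is to let a common dataset discipline the agent through a bound on her regret. The sample size then interpolates between unrestricted beliefs and a common prior. Camara develops this theory for one agent and leaves open the case of several interacting agents.

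I take up that question for independent private values. It turns out that the policymaker's revenue requires no discipline on beliefs at all. Once *he* has enough data, he can guarantee nearly the Bayesian optimum whatever the agents believe. The agents' learning matters for the allocation.

**Model.** A policymaker sells to $k$ risk-neutral agents with independent private types. Valuations are arbitrary bounded functions of the outcome. Feasibility constraints are also arbitrary, except that any agent can be excluded. This covers combinatorial auctions and excludable public goods. Everyone observes $n$ past type profiles.

**Behavioral Assumptions.** Each agent chooses a response that is optimal, or nearly so, against *some* conjecture about the others. The conjecture may depend on her type, contradict the data, and suppose that her rivals are irrational. As in Camara's model, an agent observes the dataset and the policy. Here she also observes her own type, but nothing about her rivals' realized types.

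**Hedged Policies.** I start with a Bayesian mechanism designed for the policymaker's estimate. I then let each agent buy *tickets*, which are small bets on her rivals' reports, priced by that estimate and subject to a quadratic surcharge. Her tickets also reweight her chance of being served, state by state. If her conjecture differs from the estimate in a way that matters for her report, another ticket looks profitable. When she stops buying, her reweighted conjecture agrees with the estimate, so she reports almost as a Bayesian would. Since everyone does so, the ticket prices are almost correct, and the bets cost the policymaker little.

Theorem 1 says that the best guarantee against undominated responses *equals* the optimal Bayesian revenue. Theorem 2 says that polynomially many observations suffice to approach it when types consist of independent attributes, even with a continuum of types and approximate optimization. Theorem 3 gives the rate $n^{-1/2}$ for finite type spaces, with a matching lower bound. Theorem 4 shows that Camara's regret bound makes the allocation converge as well. No agent is forced to gamble, because each has a response that secures her Bayesian payoff whatever the others do.

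**Illustrative Examples.** In a two-good auction, hedged policies beat every dominant-strategy mechanism. In a model of club goods, they do so by a factor of order $\log k$. The second example also shows that true information about rivals, unlike false belief, can cost the policymaker this same factor.

**Related Literature.** The closest sample complexity results guarantee near-optimal Bayesian revenue under truthful play. The mechanisms here guarantee it under all undominated play. Side bets were known to improve on dominant-strategy mechanisms for some beliefs (Börgers 2017). To my knowledge, it was not known that one mechanism can recover the entire Bayesian optimum for all beliefs at once. Section 6 gives details and credits the techniques I borrow.

**Organization.** Sections 2 and 3 present the model and the behavioral assumptions. Section 4 constructs hedged policies and proves the theorems. Section 5 contains the examples, section 6 discusses the literature, and section 7 concludes. Appendix A contains the remaining proofs.

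## 2 Model

There is a policymaker and there are $k$ agents. The feasible allocations form a finite set $\mathcal X\subseteq X_1\times\dots\times X_k$. Each $X_i$ contains a null outcome $0$, and each element of $X_i$ occurs in some feasible allocation.

Agent $i$ has a type $s_i$ in a Borel subset $\mathcal S_i$ of a Euclidean space. Her value $v_i(s_i,x_i)\in[0,1]$ is measurable in her type, and $v_i(s_i,0)=0$. Her utility is her value minus her payment. The policymaker's utility is the sum of the payments. The type profile has distribution $\pi$.

**Assumption 1.** *The following conditions hold.*

1. *Types are independent: $\pi=\pi_1\times\dots\times\pi_k$.*
2. *Agents can be excluded: replacing any coordinate of a feasible allocation by $0$ gives a feasible allocation.*

A *direct mechanism* maps reported types to a lottery over $\mathcal X$ and charges agent $i$ a price $\bar c_i(b)$ for the report $b$. Let $V_i(s,b)$ be the expected value of type $s$ from reporting $b$ when the other reports follow $\pi$. The mechanism is *$\gamma$-Bayesian for $\pi$* if, for all $i,s,b$,

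$$V_i(s,s)-\bar c_i(s)\ \ge\ \max\{0,\ V_i(s,b)-\bar c_i(b)\}-\gamma .$$

The *common knowledge benchmark* $\mathrm{CK}(\pi)$ is the supremum of expected revenue over $0$-Bayesian mechanisms. This is the usual optimum under Bayesian incentive compatibility and interim individual rationality, since only interim payments enter those constraints.

In defining $\mathrm{CK}$, we may take prices to lie in $[0,1]$. They are at most one by individual rationality. If their infimum is $-a<0$, then every type obtains at least $a$, so all prices can be raised by $a$.

A *policy* $p$ gives each agent a finite set of responses $\mathcal R_i$. It maps response profiles to lotteries over allocations and payments. One response is always to *quit*, which yields the null outcome and no payment. Agents respond simultaneously.

The public dataset consists of $n$ independent draws from $\pi$, independent of the current types. The policymaker's strategy maps the dataset to a policy $\hat P_n$. An agent's strategy maps the dataset, the policy, and her own type to a lottery over responses. Given the dataset and the policy, responses are therefore independent across agents.

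## 3 Behavioral Assumptions

Fix the dataset and the policy. A *conjecture* for agent $i$ is any distribution $\beta\in\Delta(\mathcal R_{-i})$. Let $u_i(s,r,\beta)$ be the expected utility of type $s$ from response $r$ under $\beta$. Her regret is

$$g_i(s,r,\beta)=\max_{r'}u_i(s,r',\beta)-u_i(s,r,\beta).$$

### 3.1 Undominated Responses

My main assumption lets the agent justify each response by whichever conjecture suits it best.

**Assumption 2.** *For each agent $i$, with her type drawn from $\pi_i$ and her response from her strategy,*

$$\mathrm E\Big[\min_{\beta}\ g_i(s_i,r_i,\beta)\Big]\le\epsilon .$$

When $\epsilon=0$, this says that she almost surely avoids responses that are strictly dominated by mixed responses (Pearce 1984). Any Bayesian agent with any prior satisfies it.

The *guarantee* $\mathrm{WC}(p,\epsilon,\pi)$ is the infimum of expected revenue, under the true distribution $\pi$, over all strategy profiles that satisfy assumption 2. Every policy has a Bayes–Nash equilibrium, since types are independent and responses are finite (Milgrom and Weber 1985). That equilibrium satisfies assumption 2 and induces a $0$-Bayesian mechanism. Hence

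$$\mathrm{WC}(p,\epsilon,\pi)\le \mathrm{CK}(\pi). \tag{1}$$

### 3.2 Disciplined Responses

Camara (2021) bounds regret under the true distribution. The following is a version for several agents. I use it only in theorem 4.

**Assumption 3.** *Each agent $i$ satisfies $\mathrm E[g_i(s_i,r_i,\beta_i)]\le\epsilon$ for some conjecture $\beta_i$ generated by $\pi_{-i}$ and by strategies of the other agents that satisfy assumption 2.*

This implies assumption 2. It holds if each agent has regret at most $\epsilon$ against actual play, but it does not require her to know which strategies her rivals use.

## 4 Hedged Policies

The first result says that inequality (1) is tight.

**Theorem 1.** *For every environment and distribution satisfying assumption 1,*

$$\sup_p\ \mathrm{WC}(p,0,\pi)=\mathrm{CK}(\pi).$$

I first construct the policies and then prove a finite-sample bound on their guarantee. All of the revenue results follow from that bound.

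I measure distances between distributions by the Hellinger metric,

$$h^2(\mu,\nu)=\sum_z\big(\sqrt{\mu(z)}-\sqrt{\nu(z)}\big)^2 .$$

I use the following standard facts. The square $h^2$ is at most $2$, and at most the Kullback–Leibler and $\chi^2$ divergences. It is jointly convex, subadditive over products, and does not increase under Markov kernels. Finally, $\|\mu-\nu\|_1\le2h(\mu,\nu)$.

### 4.1 Construction

Fix an integer $N\ge k$. Choose finite grids $T_i\subseteq\mathcal S_i$ and measurable rounding maps $s\mapsto[s]\in T_i$ such that

$$|v_i(s,x)-v_i([s],x)|\le 1/N\qquad\text{for all } s,x. \tag{2}$$

Let $\pi_i^\circ$ be the distribution of $[s_i]$. The policymaker has an estimate $\hat\pi=\prod_i\hat\pi_i$ on the grids, with error

$$\mathcal E=\sum_i h^2(\hat\pi_i,\pi_i^\circ).$$

The starting point is a Bayesian mechanism that acts on noisy signals of the reports. A *base* consists of:

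- finite signal sets $Z_i$, and a signal distribution $\rho_i(b)\in\Delta(Z_i)$ for each report $b\in T_i$;
- an allocation rule $x:\prod_iZ_i\to\Delta(\mathcal X)$;
- charges $\tau_i:T_i\to\mathbb R$ and list prices $c_i:Z_i\to[-1,1]$, with $\tau_i(b)\ge \mathrm E_{\rho_i(b)}[c_i]$.

Agents pay the charges. The list prices serve only to bound revenue from below. Under the estimate, truthful reports generate the signal distributions $q_i=\sum_t\hat\pi_i(t)\rho_i(t)$. The base's *list revenue* is $R=\sum_i\mathrm E_{q_i}[c_i]$.

When discussing one agent $i$, I drop her subscript, write $\omega\in Z_{-i}$ for the other signals, and write $q=\prod_{j\ne i}q_j$. Define

$$y_{s,z}(\omega)=\mathrm E\big[v_i(s,x_i(z,\omega))\big],\qquad Y_{s,b}=\sum_z\rho(z\mid b)\,y_{s,z},\qquad U(s,b)=\mathrm E_q[Y_{s,b}]-\tau(b).$$

Thus $U(s,b)$ is the utility from report $b$ of a type $s$ who believes the estimate and expects truthful play.

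**Definition 1.** *For $\sigma\in(0,1]$, a base is* $\sigma$-stable *if, for every agent and all $t,b\in T_i$,*

$$U(t,t)\ge0\qquad\text{and}\qquad U(t,t)-U(t,b)\ge\sigma\,h^2\big(\rho(t),\rho(b)\big).$$

In a stable base, $|\tau(b)|\le1$ for every $b$.

A *ticket* for agent $i$ is one of the functions $\pm y_{t,z}$, where $t\in T_i$ and $z\in Z_i$. Given a list of $\ell\le N$ tickets $f_1,\dots,f_\ell$, with repetitions allowed, put

$$F=f_1+\dots+f_\ell,\qquad w=1+\frac FN,\qquad \kappa=1-\frac \ell N,\qquad \theta=1-\frac kN,\qquad \lambda=\theta\kappa+\frac1N ,$$

$$B_F(\omega)=F(\omega)-\mathrm E_q[F]+\frac{F(\omega)^2}{2N}.$$

Since $|F|\le\ell$, we have $0\le\kappa w\le1$ and $\kappa+w\le2$. Also, $1/N\le\lambda\le1$.

**Definition 2.** *The* hedged policy *built on a base proceeds as follows.*

1. *Each agent either quits, or submits a report $b\in T_i$ and at most $N$ tickets. A quitter is assigned a fixed default report, is always excluded, and pays nothing.*
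2. *The policy draws signals $z_i\sim\rho_i(b_i)$ independently.*
3. *With probability $\theta$, there is a* main round. *An allocation is drawn from $x(z)$. Each agent keeps her part with her own probability $\kappa w(\omega)$, and is otherwise excluded.*
4. *With probability $1/N$ for each $i$, there is instead a* solo round. *Agent $i$ receives $x_i(z_i,\omega')$ for a fresh draw $\omega'\sim q$, and everyone else is excluded.*
5. *Whichever round occurs, an agent who did not quit pays*

$$\lambda\,\tau(b)+B_F(\omega)+\frac{2\ell}N-\frac{8k}N .$$

The four terms are a scaled charge, the settlement of her bets, a ticket fee, and a participation rebate.

An agent's payoff depends on her rivals only through $\omega$, so I identify a conjecture $\beta$ with the distribution it induces on $\omega$. Define

$$D(f)=\mathrm E_\beta[wf]-\mathrm E_q[f].$$

This is the discrepancy between her reweighted conjecture and the estimate. Her utility is

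$$\begin{aligned}
u&=\theta\kappa\,\mathrm E_\beta[wY_{s,b}]+\tfrac1N\mathrm E_q[Y_{s,b}]-\lambda\tau(b)-\mathrm E_\beta[B_F]-\tfrac{2\ell}N+\tfrac{8k}N\\
&=\lambda\,U(s,b)+\theta\kappa\,D(Y_{s,b})-\mathrm E_\beta[B_F]-\tfrac{2\ell}N+\tfrac{8k}N .
\end{aligned}\tag{3}$$

### 4.2 The Guarantee

Fix a hedged policy built on a $\sigma$-stable base. The analysis rests on four lemmas. The first says that an agent can insure herself with a single ticket.

**Lemma 1.** *A type $s$ with $[s]=t$ has a mixed response that yields at least $U(t,t)+1/N$ against every conjecture. In particular, quitting always has regret at least $1/N$.*

By equation (3), her conjecture affects her choice of report only through $D$. The surcharge is chosen so that $D(f)$ is also the marginal cost of ticket $f$, up to $O(1/N)$. An agent who wants no further tickets must therefore have a small discrepancy.

**Lemma 2.** *If a response with $\ell<N$ tickets has regret $g$ under $\beta$, then $|D(f)|\le g+6/N$ for every ticket $f$.*

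An agent who buys all $N$ tickets has $\kappa=0$, so the discrepancy does not affect her report. In both cases, stability keeps her close to the truth.

**Lemma 3.** *Suppose a response of type $s$ has regret $g$ under some conjecture. Its report $b$, which is the default report if she quits, satisfies*

$$h^2\big(\rho(b),\rho([s])\big)\le\frac{8Ng}{\sigma}+\frac{256}{(\sigma N)^2}.$$

Reports may still move the signals by a distance of order $1/N$, while the stakes are of order $N$. Linear bets could then cost the policymaker a constant. The quadratic surcharge makes his exposure second order.

**Lemma 4.** *For every list of at most $N$ tickets and every distribution $\nu$ of $\omega$,*

$$\mathrm E_\nu[B_F]\ge-3N\,h^2(\nu,q).$$

Let $\Delta$ be the supremum of $\sum_i\mathrm E\big[h^2(\rho_i(b_i),\rho_i([s_i]))\big]$ over profiles that satisfy assumption 2, and set

$$\Lambda=kN(\Delta+\mathcal E+\epsilon)+\frac{k^2}N .$$

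Lemma 3 gives

$$\Lambda\le\frac{257k^2}{\sigma^2N}+kN\mathcal E+\frac{9k^2N^2\epsilon}{\sigma}. \tag{4}$$

**Proposition 1.** *The hedged policy $p$ satisfies $\mathrm{WC}(p,\epsilon,\pi)\ge R-10\Lambda$.*

*Proof.* Fix a profile that satisfies assumption 2. Let $\nu_i$ be the true distribution of $z_i$, and let $H^2=\sum_ih^2(\nu_i,q_i)$. Compare both $\nu_i$ and $q_i$ with $\mathrm E[\rho_i([s_i])]$. Convexity controls the first distance and contraction controls the second, so

$$H^2\le2(\Delta+\mathcal E). \tag{5}$$

Condition on a response of agent $i$ other than quitting. By independence, $\omega$ still has distribution $\prod_{j\ne i}\nu_j$. By lemma 4, her expected settlement is at least $-3NH^2$. Moreover, $1-\lambda\le(k+\ell)/N$ and $\tau(b)\le1$, so

$$\lambda\tau(b)+\frac{2\ell}N\ge\tau(b)-\frac kN .$$

Her expected payment is therefore at least $\tau(b)-9k/N-3NH^2$.

A quitter pays $0\ge\tau(b)-1$. By lemma 1, agent $i$ quits with probability at most $N\epsilon$. Finally,

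$$\mathrm E[\tau_i(b_i)]\ge\mathrm E_{\nu_i}[c_i]\ge\mathrm E_{q_i}[c_i]-2h(\nu_i,q_i).$$

Summing over agents, expected revenue is at least

$$R-2\sqrt kH-3kNH^2-\frac{9k^2}N-kN\epsilon .$$

Use $2\sqrt kH\le kNH^2+1/N$ and inequality (5). □

This argument holds for each realized dataset, and the loss in (4) is affine in the agents' regrets. It is therefore enough for regret to be small on average over datasets. In particular, the policymaker does not need Camara's sample privacy condition.

It remains to find a stable base with high list revenue. The next lemma adapts the entropy-regularized matching of Dughmi et al. (2017) and Cai et al. (2021).

**Lemma 5.** *Let $\eta\in(0,1)$, $N\ge4/\eta^2$, and $\bar T=\max_i|T_i|$. Suppose that each $\hat\pi_i$ is supported within the support of $\pi_i^\circ$. From $\hat\pi$ one can construct a base that is $\sigma$-stable for*

$$\sigma=\frac{\eta^2}{\log(\bar T+2)} .$$

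*If $\mathcal E\le\eta^4/16$, its list revenue satisfies $R\ge\mathrm{CK}(\pi)-5k\eta$.*

*Proof of theorem 1.* Fix $\eta$. Partition $[0,1]^{X_i}$ into cubes of side $1/N$, and choose one type for each cube that contains some type's valuation. This gives grids satisfying (2), with $\log\bar T=O(\log N)$. Take $\hat\pi_i=\pi_i^\circ$, so that $\mathcal E=0$, and use the base from lemma 5.

As $N\to\infty$, we have $\sigma^2N\to\infty$. With $\epsilon=0$, inequality (4) gives $\Lambda\to0$. By proposition 1, $\sup_p\mathrm{WC}(p,0,\pi)\ge\mathrm{CK}(\pi)-5k\eta$. Let $\eta\to0$ and apply (1). □

### 4.3 Estimation

Some structure on types is needed for a polynomial sample size, even with one agent (Dughmi, Han, and Nisan 2014). I use that of Gonczarowski and Weinberg (2021).

**Assumption 4.** *Each type is a vector in $[0,1]^m$ with independent coordinates, and $|v_i(s,x)-v_i(s',x)|\le\|s-s'\|_\infty$.*

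Unit-demand bidders with $m$ independent item values satisfy this assumption. So do additive bidders, once values are divided by $m$. Complementarities are allowed. Below, tildes hide factors that are polylogarithmic in $k$, $m$, and $1/\eta$.

**Theorem 2.** *For every $\eta\in(0,1)$, there are*

$$n_0=\tilde O\big(k^3m^5\eta^{-11}\big)\qquad\text{and}\qquad\epsilon=\tilde\Omega\big(k^{-3}m^{-5}\eta^{13}\big)$$

*with the following property. For every $n\ge n_0$, the policymaker has a strategy such that, for every $\pi$ satisfying assumptions 1 and 4,*

$$\mathrm E\big[\mathrm{WC}(\hat P_n,\epsilon,\pi)\big]\ge\mathrm{CK}(\pi)-k\eta .$$

*Payments, and the number of bits in a response, are bounded by polynomials in $k$, $m$, and $1/\eta$.*

*Proof.* Round each coordinate down to $\{0,1/N,\dots,(N-1)/N\}$. Let $\hat\pi_i$ be the product of the empirical distributions of the rounded coordinates. The coordinates are independent, so the support condition of lemma 5 holds almost surely. An empirical distribution on $N$ points has expected $\chi^2$ divergence at most $N/n$ from the truth. Hence

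$$\mathrm E[\mathcal E]\le kmN/n .$$

Let $L=m\log(3N)$. The base from lemma 5 has $\sigma\ge\eta^2/L$. Choose the least positive integer $N$ with $N\ge4kL^2/\eta^5$, so that $N=\tilde O(km^2\eta^{-5})$. Set

$$n_0=\frac{kmN^2}{\eta},\qquad\epsilon=\frac{\eta^3}{kN^2L}.$$

Inequality (4) now gives $\mathrm E[\Lambda]\le75k\eta$.

By Markov's inequality,

$$\Pr[\mathcal E>\eta^4/16]\le\frac{16}{N\eta^3}\le4\eta^2 .$$

Even on that event, $R\ge-k\ge\mathrm{CK}(\pi)-2k$. Thus $\mathrm E[R]\ge\mathrm{CK}(\pi)-13k\eta$. By proposition 1, the expected loss is at most $763k\eta$. Rescaling $\eta$ gives the stated bound.

Payments are $O(N)$. A response lists a report and at most $N$ tickets, each described by $O(L)$ bits. □

### 4.4 Rate of Convergence

The exponents in theorem 2 hold uniformly over environments, and I do not claim that they are tight. For a fixed finite environment, hedged policies attain the parametric rate.

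**Theorem 3.** *Suppose that the type spaces are finite and that distinct types have distinct valuations. There is a constant $K$, depending only on the environment, and a strategy such that, for all $n$ and all product distributions $\pi$,*

$$\mathrm E\big[\mathrm{WC}(\hat P_n,0,\pi)\big]\ge\mathrm{CK}(\pi)-\frac K{\sqrt n}.$$

*Conversely, there is an environment with one agent and two types in which every strategy loses at least $1/(24\sqrt n)$ for some $\pi$.*

Beliefs play no role in the lower bound. In terms of the worst-case exponent, robustness to them is free.

*Proof.* Take $T_i=\mathcal S_i$, and let $\hat\pi_i$ be the empirical distribution. Then $\mathrm E[\mathcal E]\le\sum_i|\mathcal S_i|/n$.

Let $M_0$ be the following random-price mechanism (Becker, DeGroot, and Marschak 1964). Choose an agent $i$, an outcome $x\in X_i$, and a price in $[0,1]$, all uniformly. Sell her $x$ if her reported value exceeds the price, and exclude everyone else. Truthful participation is optimal whatever the others do. Type $t$ loses

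$$\frac1{2k|X_i|}\sum_x\big(v_i(t,x)-v_i(b,x)\big)^2$$

by reporting $b$. Choose $\alpha\in(0,1]$ so that this loss is at least $2\alpha$ whenever $b\ne t$.

I first claim that

$$\mathrm{CK}(\hat\pi)\ge\mathrm{CK}(\pi)-k(2+1/\alpha)\sqrt{\mathcal E}. \tag{6}$$

This is trivial if $\sqrt{\mathcal E}>\alpha$. Otherwise, take an optimal mechanism for $\pi$. Replacing $\pi$ by $\hat\pi$ changes each interim value and each expected price by at most $\sqrt{\mathcal E}$. Running $M_0$ with probability $\sqrt{\mathcal E}/\alpha$ restores incentive compatibility, and a rebate of $\sqrt{\mathcal E}$ restores participation. This proves (6).

Now build a base whose signals are the reports themselves. It runs $M_0$ with probability $n^{-1/2}$, and otherwise an optimal mechanism for $\hat\pi$. Its charges and list prices both equal the expected price of a report. This base is $\sigma$-stable for $\sigma=\alpha/\sqrt n$, and $R\ge\mathrm{CK}(\hat\pi)-k/\sqrt n$.

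Set $N=\max\{k,\lceil12/\sigma\rceil\}$. When $g=0$, the bound in lemma 3 is less than $2$. Distinct reports have $h^2=2$, so every undominated response is truthful and $\Delta=0$. Hence

$$\mathrm E[\Lambda]=kN\,\mathrm E[\mathcal E]+k^2/N=O(n^{-1/2}).$$

Proposition 1 and inequality (6) give the first claim. The converse is a standard two-point argument, given in appendix A.6. □

### 4.5 Convergence of the Allocation

An agent with badly mistaken beliefs may buy many tickets, pay the fees, and go unserved. The policymaker's revenue survives, but surplus is lost. Statistical discipline on the agents rules this out.

**Theorem 4.** *Consider a hedged policy built on a stable base, and suppose that assumption 3 holds. Its allocation can be coupled with the allocation of the base under the truthful reports $[s_i]$ so that the two differ with probability at most $20\Lambda$.*

For the policy in theorem 2, this probability is $O(k\eta)$ on average over datasets.

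*Proof.* Let $\bar H^2=2(\Delta+\mathcal E)$. By (5), the conjecture $\beta$ in assumption 3 satisfies $h(\beta,q)\le\bar H$. Consider a type $s$ with $[s]=t$, and a response other than quitting. Since $0\le Y_{s,b}\le1$,

$$D(Y_{s,b})\le\bar H+\ell/N .$$

Stability and (2) give $\lambda U(s,b)\le U(t,t)+1/N$. By equation (3) and lemma 4,

$$u\le U(t,t)+\frac1N+\bar H+3N\bar H^2-\frac\ell N+\frac{8k}N .$$

Compare this with lemma 1, and use $\bar H\le N\bar H^2+1/N$. A response with regret $g$ must satisfy

$$\frac\ell N\le g+4N\bar H^2+\frac{9k}N .$$

The allocations can differ for four reasons.

1. A solo round occurs. This has probability $k/N$.
2. Someone quits. This has probability at most $kN\epsilon$.
3. Some signal differs from its truthful counterpart. Under maximal couplings, this has probability at most $\sqrt{k\Delta}\le kN\Delta+1/N$.
4. A participating agent is excluded in the main round. Since $1-\kappa w\le2\ell/N$, this has probability at most $2k(\epsilon+4N\bar H^2+9k/N)$.

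These bounds sum to at most $20\Lambda$. □

Assumption 3 is feasible in Camara's sense. In theorem 2, an agent has $\exp(O(NL))$ responses and payoffs of size $O(N)$. By Massart's finite lemma, her Rademacher complexity on $n'$ observations is $O(N^{3/2}\sqrt{L/n'})$. Her expected regret from empirical utility maximization is at most four times this quantity (Camara 2021, proposition 1). Polynomially many public observations, held out from the policymaker's estimate, therefore bring her expected regret below $\epsilon$.

## 5 Illustrative Examples

The first example shows that theorem 1 improves on dominant strategies in a very small auction. The second shows that the improvement can be unbounded, and that it depends on what the agents observe.

### 5.1 A Two-Good Auction

**Model.** Two additive bidders compete for two goods. The four values are independent and uniform on $\{1,2\}$.

**Existing Solutions.** Yao (2017) shows that the optimal dominant-strategy auction earns $25/8$, while the optimal Bayesian auction earns $51/16$. The latter violates an incentive constraint against some rival types and compensates against others. A bidder who overweights the former will misreport.

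**Hedged Policies.** After rescaling values, theorem 1 guarantees revenue arbitrarily close to $51/16$. A bidder who overweights some rival types bets on them, and her chance of being served against those types falls. This restores the weights on which the Bayesian auction relies.

### 5.2 Club Goods

**Model.** There are $k=2^J$ agents. The policymaker chooses one design for a shared facility and decides who has access to it. I state values and revenues in units of $2^{-J}$.

A type is a triple $(d,\zeta,a)$ with independent components.

- The *level* $d\in\{1,\dots,J\}$ has probability $2^{-d}$ for $d<J$, and $2^{1-J}$ for $d=J$.
- The *label* $\zeta$ is uniform on $\mathbb Z_{2k}$.
- The *array* $a$ is uniform on $\mathbb Z_{2k}^{J\times k}$.

A design is a list of $k$ types, written $(d_j,\zeta_j,a_j)_{j\le k}$. It *suits* agent $i$ of type $(d,\zeta,a)$ if $\zeta=\zeta_i$ and one of the following holds:

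(i) $(d,a)=(d_i,a_i)$;

(ii) $d>d_i$, and $a(d_i,j)=a_i(d_i,j)+\zeta_j$ for some $j\ne i$.

Her value is $2^d$ if she has access to a design that suits her, and zero otherwise. A design tailored to a low type thus also suits a few high types. Which ones it suits depends on the other agents' labels.

**Proposition 2.** *In this environment, the following hold.*

1. *$\mathrm{CK}(\pi)\ge k(J+1)/2$.*
2. *If the agents observe one another's labels, every policy has an equilibrium with expected revenue at most $3k$.*
3. *Every individually rational dominant-strategy mechanism earns at most $3k$.*

**Hedged Policies.** By theorem 1, the policymaker can guarantee nearly $k(J+1)/2$. This holds even if every agent is certain, without evidence, that she knows her rivals' labels. If the agents really observe those labels, no policy guarantees more than $3k$. Robustness to beliefs is free here, while robustness to information costs a factor of order at least $\log k$.

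## 6 Related Literature

This paper draws on three lines of work.

**Robust Mechanism Design.** Bergemann and Morris (2005) and Chung and Ely (2007) give foundations for ex post and dominant-strategy incentives. Chung and Ely's worst case allows a bidder's type to carry information about her rivals' values. My model rules this out, and proposition 2 shows that the distinction matters. Chen and Li (2018) extend the Chung–Ely foundation and give examples where it fails. Börgers (2017) adds side bets to the optimal dominant-strategy auction, so that revenue never falls and sometimes rises. Yamashita (2015) and Li and Dworczak (2021) study design when agents only avoid dominated strategies. Theorem 1 identifies the exact guarantee for independent types, in every environment with exclusion.

With independent one-dimensional types and linear utility, Bayesian and dominant-strategy implementation are equivalent (Manelli and Vincent 2010; Gershkov et al. 2013). The interest of theorem 1 lies where that equivalence fails. Abreu and Matsushima (1992) and Ollár and Penta (2017) eliminate unwanted behavior by iterated reasoning under commonly known restrictions on beliefs. My revenue guarantees use one round of elimination and no such restrictions. The safe response in lemma 1 is similar in spirit to the guaranteed utilities of Csóka, Liu, Rodivilov, and Teytelboym, who study efficient mechanisms.

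**Data-driven Mechanism Design.** The common dataset, the benchmarks, and the regret bound come from Camara (2021). His model includes hidden states on which no bet can be settled, and my results do not apply to those problems. Liang (2020) studies fixed games played by agents who learn from common data.

Gonczarowski and Weinberg (2021) and Brustle, Cai, and Daskalakis (2020) learn near-optimal, approximately Bayesian incentive compatible auctions from polynomially many samples. Their multi-bidder revenue bounds for the Bayesian benchmark presume truthful bidding. Cai and Daskalakis (2017) learn dominant-strategy mechanisms that earn a constant fraction of that benchmark. Theorem 2 attains the benchmark up to an arbitrarily small loss, with no assumption on bidders' beliefs or equilibrium selection.

Lemma 5 is a variation on known reductions. It uses surrogate matching (Hartline, Kleinberg, and Malekian 2011; Bei and Huang 2011), discounted prices (Daskalakis and Weinberg 2012; Rubinstein and Weinberg 2015), and entropy regularization (Dughmi et al. 2017; Cai et al. 2021). The new step is the passage from a stable base to a hedged policy.

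**Elicitation and Reweighting.** An agent who trades at given odds adjusts her position until her beliefs, weighted by marginal utility, agree with those odds. Kadane and Winkler (1988) discuss this as an obstacle to eliciting beliefs. Hedged policies create the same effect deliberately for risk-neutral agents. The settlement $B_F$ is the least-squares loss for density ratios of Kanamori, Hido, and Sugiyama (2009). Adding one ticket at a time resembles the boosting argument of Trevisan, Tulsiani, and Vadhan (2009).

## 7 Conclusion

With independent private values and exclusion, the optimal Bayesian revenue requires neither a common prior nor equilibrium play. A policymaker with enough data can nearly guarantee it against all undominated responses. If the agents also learn from the data, the Bayesian allocation is approximately implemented too.

The construction uses risk neutrality, stakes that grow with the desired accuracy, and the absence of collusion. It also solves a Bayesian design problem on the grid, which need not be tractable. I do not know how small the stakes can be made, or whether exclusion can be dropped. The main remaining case is that of correlated types, where unrestricted beliefs are costly (Chung and Ely 2007). There, the agents' sample size should matter for revenue as well.

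## References

Abreu, D. & Matsushima, H. (1992). Virtual implementation in iteratively undominated strategies: Incomplete information. Working paper.

Becker, G. M., DeGroot, M. H., & Marschak, J. (1964). Measuring utility by a single-response sequential method. *Behavioral Science*, 9.

Bei, X. & Huang, Z. (2011). Bayesian incentive compatibility via fractional assignments. *SODA*.

Bergemann, D. & Morris, S. (2005). Robust mechanism design. *Econometrica*, 73.

Börgers, T. (2017). (No) foundations of dominant-strategy mechanisms: A comment on Chung and Ely (2007). *Review of Economic Design*, 21.

Brustle, J., Cai, Y., & Daskalakis, C. (2020). Multi-item mechanisms without item-independence: Learnability via robustness. *EC*.

Cai, Y. & Daskalakis, C. (2017). Learning multi-item auctions with (or without) samples. *FOCS*.

Cai, Y., Oikonomou, A., Velegkas, G., & Zhao, M. (2021). An efficient ε-BIC to BIC transformation and its application to black-box reduction in revenue maximization. *SODA*.

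Camara, M. K. (2021). Statistical approach to robust mechanism design. Working paper, Northwestern University.

Chen, Y.-C. & Li, J. (2018). Revisiting the foundations of dominant-strategy mechanisms. *Journal of Economic Theory*, 178.

Chung, K.-S. & Ely, J. C. (2007). Foundations of dominant-strategy mechanisms. *Review of Economic Studies*, 74.

Csóka, E., Liu, H., Rodivilov, A., & Teytelboym, A. A collusion-proof efficient dynamic mechanism. Working paper.

Daskalakis, C. & Weinberg, S. M. (2012). Symmetries and optimal multi-dimensional mechanism design. *EC*.

Dughmi, S., Han, L., & Nisan, N. (2014). Sampling and representation complexity of revenue maximization. *WINE*.

Dughmi, S., Hartline, J. D., Kleinberg, R., & Niazadeh, R. (2017). Bernoulli factories and black-box reductions in mechanism design. *STOC*.

Gershkov, A., Goeree, J. K., Kushnir, A., Moldovanu, B., & Shi, X. (2013). On the equivalence of Bayesian and dominant strategy implementation. *Econometrica*, 81.

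Gonczarowski, Y. A. & Weinberg, S. M. (2021). The sample complexity of up-to-ε multi-dimensional revenue maximization. *Journal of the ACM*, 68.

Hartline, J. D., Kleinberg, R., & Malekian, A. (2011). Bayesian incentive compatibility via matchings. *SODA*.

Huang, Z., Mansour, Y., & Roughgarden, T. (2015). Making the most of your samples. *EC*.

Kadane, J. B. & Winkler, R. L. (1988). Separating probability elicitation from utilities. *Journal of the American Statistical Association*, 83.

Kanamori, T., Hido, S., & Sugiyama, M. (2009). A least-squares approach to direct importance estimation. *Journal of Machine Learning Research*, 10.

Li, J. & Dworczak, P. (2021). Are simple mechanisms optimal when agents are unsophisticated? *EC*.

Liang, A. (2020). Games of incomplete information played by statisticians. Working paper.

Manelli, A. M. & Vincent, D. R. (2010). Bayesian and dominant-strategy implementation in the independent private-values model. *Econometrica*, 78.

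Milgrom, P. R. & Weber, R. J. (1985). Distributional strategies for games with incomplete information. *Mathematics of Operations Research*, 10.

Myerson, R. B. (1981). Optimal auction design. *Mathematics of Operations Research*, 6.

Ollár, M. & Penta, A. (2017). Full implementation and belief restrictions. *American Economic Review*, 107.

Pearce, D. G. (1984). Rationalizable strategic behavior and the problem of perfection. *Econometrica*, 52.

Rubinstein, A. & Weinberg, S. M. (2015). Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. *EC*.

Trevisan, L., Tulsiani, M., & Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.

Yamashita, T. (2015). Implementation in weakly undominated strategies: Optimality of second-price auction and posted-price mechanism. *Review of Economic Studies*, 82.

Yao, A. C.-C. (2017). Dominant-strategy versus Bayesian multi-item auctions: Maximum revenue determination and comparison. *EC*. See also arXiv:1607.03685.

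## A Omitted Proofs

### A.1 Proof of Lemma 1

The agent reports $t$, privately draws $z\sim\rho(t)$, and buys the single ticket $y_{t,z}$. Fix $\omega$, write $Y=Y_{t,t}$, and average over her draw.

Her settlement is at most $Y(\omega)-\mathrm E_q[Y]+1/(2N)$.

We have $w\ge1$ and $\theta\kappa\ge1-(k+1)/N$. Together with (2), this shows that her expected value is at least $Y(\omega)-(k+2)/N$.

We have $1-\lambda\le k/N$ and $\tau(t)\ge-1$, so her scaled charge is at most $\tau(t)+k/N$.

Her fee is $2/N$ and her rebate is $8k/N$. The terms $Y(\omega)$ cancel, leaving utility of at least

$$U(t,t)+\frac{6k-9/2}N\ge U(t,t)+\frac1N .$$

Quitting yields zero and $U(t,t)\ge0$, which gives the last claim. □

### A.2 Proof of Lemma 2

Suppose that she adds the ticket $f$. Her expected settlement rises by

$$\mathrm E_\beta[f]-\mathrm E_q[f]+\frac{\mathrm E_\beta[Ff]}N+\frac{\mathrm E_\beta[f^2]}{2N}\le D(f)+\frac1{2N}.$$

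Her probability of keeping her allocation changes by

$$\Big(\kappa-\frac1N\Big)\Big(w+\frac fN\Big)-\kappa w\ge-\frac{w+\kappa}N\ge-\frac2N ,$$

where I use $\kappa\ge1/N$ and $f\ge-1$. So her expected value falls by at most $2/N$. Her scaled charge changes by at most $1/N$, and her fee rises by $2/N$.

The deviation therefore gains at least $-D(f)-6/N$. It gains at most $g$, so $-D(f)\le g+6/N$. The same argument applies to the ticket $-f$. □

### A.3 Proof of Lemma 3

Write $t=[s]$ and $h=h(\rho(b),\rho(t))$. If she quits, then $g\ge1/N$ by lemma 1, and the claim follows from $h^2\le2$.

Otherwise, suppose that she changes her report to $t$ and keeps her tickets. If her type were exactly $t$, equation (3) shows that she would gain

$$\lambda\big(U(t,t)-U(t,b)\big)+\theta\kappa\,D(Y_{t,t}-Y_{t,b}).$$

The first term is at least $\lambda\sigma h^2$, by stability. For the second, note that

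$$Y_{t,t}-Y_{t,b}=\sum_z\big(\rho(z\mid t)-\rho(z\mid b)\big)\,y_{t,z}.$$

This is a combination of tickets whose coefficients have total absolute value at most $2h$. If $\ell<N$, lemma 2 bounds the second term in absolute value by $2\lambda h(g+6/N)$. If $\ell=N$, that term is zero.

Now replace the type $t$ by $s$. By (2), the function $Y_{s,t}-Y_{s,b}$ differs from $Y_{t,t}-Y_{t,b}$ by at most $2h/N$ at every $\omega$. In the first line of (3), this function enters with nonnegative weights of total mass $\theta\kappa\mathrm E_\beta[w]+1/N\le2\lambda$. So the gain changes by at most $4\lambda h/N$.

The true gain is at most $g$. Therefore

$$\lambda\sigma h^2\le g+2\lambda hg+\frac{16\lambda h}N .$$

Divide by $\lambda\ge1/N$ and use $2h\le3$ to obtain

$$\sigma h^2\le4Ng+\frac{16h}N\le4Ng+\frac{\sigma h^2}2+\frac{128}{\sigma N^2}.$$

Rearranging proves the lemma. □

### A.4 Proof of Lemma 4

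Let $a=F/N$, which takes values in $[-1,1]$. Then

$$\frac{\mathrm E_\nu[B_F]}N=\sum_\omega\Big((\nu-q)a+\frac{\nu a^2}2\Big),$$

where each function is evaluated at $\omega$. It suffices to show that each summand is at least $-3(\sqrt\nu-\sqrt q)^2$. This is clear if $\nu=q=0$.

Suppose that $\nu>0$ and $q\le2\nu$. The minimum over all real $a$ is

$$-\frac{(\nu-q)^2}{2\nu}=-\frac{\big(1+\sqrt{q/\nu}\big)^2}2\,\big(\sqrt\nu-\sqrt q\big)^2 ,$$

and $(1+\sqrt2)^2/2<3$.

Suppose instead that $q>2\nu$. The summand is decreasing on $[-1,1]$, so its minimum is $3\nu/2-q$. Finally,

$$\frac{3\nu}2-q+3\big(\sqrt\nu-\sqrt q\big)^2=\frac12\big(3\sqrt\nu-2\sqrt q\big)^2\ge0 .\qquad\square$$

### A.5 Proof of Lemma 5

Let $A_i$ be the support of $\hat\pi_i$. Consider direct mechanisms on the type spaces $A_i$ that have prices in $[0,1]$ and are $\eta^2$-Bayesian for $\hat\pi$. Let $M$ maximize revenue under $\hat\pi$ among them. This is a feasible, bounded linear program.

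**Step 1: the revenue of $M$.** Suppose that $\mathcal E\le\eta^4/16$. Take any $0$-Bayesian mechanism $M^*$ for $\pi$, with prices in $[0,1]$. Define $M'$ on the supports of the $\pi_i^\circ$ as follows. It replaces each report $a$ by a draw from $\pi_i$ conditional on $[s_i]=a$, runs $M^*$, and charges the conditional mean price.

Under $\pi^\circ$, the inputs to $M^*$ follow $\pi$, so revenue is unchanged. Averaging the constraints of $M^*$ over these conditional draws, and using (2), shows that $M'$ is $(2/N)$-Bayesian for $\pi^\circ$.

Passing to $\hat\pi$ changes each interim value and each expected price by at most $\sqrt{\mathcal E}$. Since $2/N+2\sqrt{\mathcal E}\le\eta^2$, the restriction of $M'$ to the sets $A_i$ is feasible in the linear program. Hence $M$ earns at least $\mathrm{CK}(\pi)-k\eta$ under $\hat\pi$.

**Step 2: the base.** Fix an agent. Let $V$ and $\bar c$ be her interim values and prices in $M$ under $\hat\pi$. Set $Z_i=A_i\cup\{\bot\}$, with $V(t,\bot)=\bar c(\bot)=0$. For $t\in T_i$ and $z\in Z_i$, define

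$$\psi(t,z)=V(t,z)-(1-\eta)\bar c(z).$$

For a vector $\phi\in\mathbb R_+^{A_i}$, extended by $\phi(\bot)=0$, define

$$W(t)=\sigma\log\sum_z\exp\frac{\psi(t,z)-\phi(z)}\sigma,\qquad\rho(z\mid t)=\exp\frac{\psi(t,z)-\phi(z)-W(t)}\sigma .$$

The term $z=\bot$ ensures that $W(t)\ge0$. Choose $\phi$ to minimize $\sum_{t\in A_i}\hat\pi_i(t)\big(W(t)+\phi(t)\big)$. A minimizer exists because $W\ge0$ and $\hat\pi_i>0$ on $A_i$. The derivative in $\phi(a)$ is $\hat\pi_i(a)-q_i(a)$, so

$$q_i(a)\le\hat\pi_i(a)\quad\text{for all }a\in A_i,\qquad\text{with equality if }\phi(a)>0. \tag{7}$$

The allocation rule replaces each signal $\bot$ by an independent draw from the distribution $(\hat\pi_i-q_i)/q_i(\bot)$ on $A_i$. It then runs $M$ and excludes the agents whose signal was $\bot$. If the signals follow $\prod_iq_i$, the inputs to $M$ follow $\hat\pi$. Hence $\mathrm E_q[y_{t,z}]=V(t,z)$.

Let $\mathrm{Ent}$ denote Shannon entropy. By the choice of $\sigma$, we have $0\le\sigma\,\mathrm{Ent}(\rho(b))\le\eta^2$. Set

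$$\tau(b)=\mathrm E_{\rho(b)}\big[(1-\eta)\bar c+\phi\big]-\sigma\,\mathrm{Ent}(\rho(b)),\qquad c(z)=(1-\eta)\bar c(z)-\eta^2 .$$

Then $c$ takes values in $[-1,1]$, and $\tau(b)\ge\mathrm E_{\rho(b)}[c]$. Substitution gives

$$U(t,b)=W(t)-\sigma\,\mathrm{KL}\big(\rho(b)\,\|\,\rho(t)\big).$$

Since $W\ge0$ and $\mathrm{KL}\ge h^2$, the base is $\sigma$-stable.

**Step 3: list revenue.** Draw $t\sim\hat\pi_i$ and then $z\sim\rho(t)$. By the definitions of $W$ and $\rho$,

$$\mathrm E[\psi(t,t)-\phi(t)]\le\mathrm E[W(t)]\le\mathrm E[\psi(t,z)-\phi(z)]+\eta^2 .$$

Condition (7) gives $\mathrm E[\phi(t)]=\mathrm E[\phi(z)]$. Since $M$ is $\eta^2$-Bayesian,

$$\psi(t,z)\le\psi(t,t)+\eta^2+\eta\big(\bar c(z)-\bar c(t)\big),$$

including when $z=\bot$. Together these imply $\mathrm E[\bar c(z)]\ge\mathrm E[\bar c(t)]-2\eta$, and so $\mathrm E[c(z)]\ge\mathrm E[\bar c(t)]-4\eta$. Summing over agents and applying step 1 gives $R\ge\mathrm{CK}(\pi)-5k\eta$. □

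### A.6 Proof of the Lower Bound in Theorem 3

The argument follows the method of Huang, Mansour, and Roughgarden (2015). One agent values one good at $1$ or $1/2$. Under $\pi^\pm$, the high value has probability $1/2\pm\gamma$, where $\gamma=1/(6\sqrt n)$. Posted prices show that $\mathrm{CK}(\pi^+)\ge1/2+\gamma$ and $\mathrm{CK}(\pi^-)\ge1/2$.

For each policy, fix a best response for each type. Let $a$ be the probability that the low type receives the good. She pays at most $a/2$. The high type can imitate her, and so pays at most $a/2+1-a$. Revenue under $\pi^\pm$ is therefore at most $1/2\pm\gamma(1-a)$. The loss is at least $\gamma a$ under $\pi^+$, and at least $\gamma(1-a)$ under $\pi^-$.

We have $h^2(\pi^+,\pi^-)\le8\gamma^2$. So the two distributions of the dataset are within total variation distance $\sqrt{8n}\,\gamma<1/2$. The two expected losses sum to at least $\gamma/2$, and one of them is at least $1/(24\sqrt n)$. □

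### A.7 Proof of Proposition 2

**Part 1.** Use the reported profile as the design, give everyone access, and charge $2^{d-1}$ for reporting level $d$. A truthful agent at level $d$ obtains $2^{d-1}$. After a misreport, the design can suit her only through condition (ii). This has probability at most $(k-1)/(2k)<1/2$, since the other labels are uniform. The mechanism is therefore $0$-Bayesian, and it earns $(J+1)/2$ per agent.

**Part 2.** Condition on the true labels $\zeta^*$, and take an equilibrium of the resulting finite game. Fix agent $i$. For $d<J$, define the *successor* of her type $(d,\zeta_i^*,a)$ to be $(d+1,\zeta_i^*,a')$. Here $a'(d,j)=a(d,j)+\zeta_j^*$ for all $j$, and the other rows are unchanged. This is a bijection between consecutive levels.

Suppose that a design suits a type of agent $i$ and also suits some other agent $j$. I claim that it suits the successor of that type. If (i) holds for the original type, then (ii) holds for the successor, because $\zeta_j=\zeta_j^*$. If (ii) holds for the original type, it continues to hold, because row $d_i<d$ is unchanged.

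Given level $d$, let $U_d$ be her expected utility. Let $x_d$ be the probability that she has access to a design that suits her. Let $x_d'$ be the probability that this happens and the design suits nobody else. Each successor can imitate her predecessor, so

$$U_{d+1}\ge U_d+2^dx_d-2^{d+1}x_d'\qquad(d<J).$$

Her level exceeds $d$ with probability $2^{-d}$. So her expected utility is at least $U_1+\sum_{d<J}(x_d-2x_d')$. Her expected value is $\sum_{d<J}x_d+2x_J$. Since $U_1\ge0$, her expected payment is at most

$$2+2\sum_{d<J}x_d' .$$

The sum $\sum_{d<J}x_d'$ is at most $2^{J-1}=k/2$ times the probability that the design suits agent $i$ alone. These events are disjoint across agents. Total revenue is therefore at most $2k+k=3k$.

**Part 3.** In a dominant-strategy mechanism, truthful reporting remains optimal conditional on the labels, so the inequalities of part 2 apply. Participation was used only through $U_1\ge0$. After averaging over labels, interim individual rationality suffices. □
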